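# When Is Two-Way Clustered Quantile Regression Asymptotically Normal? All Limit Laws and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the quantile regression estimator converges to under two-way clustering when each observation is regular and the sample score is asymptotically normal. The limit need not be Gaussian, even if the scores are i.i.d. We identify all possible limits: they minimize a convex function driven by an infinitely divisible random measure that is independent of the score. A Lindeberg-type condition on the errors near the true hyperplane is necessary and sufficient for the Bahadur representation, for the sandwich normal limit, and for Wald tests to control size up to a constant factor. With one regressor, the limit laws of the *t*-ratio are exactly $\Phi\circ\lambda$, with $\lambda$ nondecreasing, 1-Lipschitz and zero at the origin. For the median of a square array, a nominal 5% test that uses the true sandwich variance has worst-case asymptotic size 24.1%. We also show that no estimator of the law of the median is consistent at every fixed data-generating process.

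## 1 Introduction

Inference for quantile regression (QR; Koenker and Bassett, 1978) usually has two steps. One proves a central limit theorem for the score, and then transfers it to the estimator by a Bahadur representation. Under two-way clustering, attention has gone to the first step, because Menzel (2021) showed that it can fail. Hounyo and Lin (2026, henceforth HL) give conditions under which the quantile score is Gaussian, at a rate that depends on the strength of clustering. For the second step they assume that the error of a single observation has a smooth density and that few observations lie exactly on the fitted hyperplane.

This paper asks when the second step is valid, and what replaces it otherwise. In an $n\times n$ array with a degenerate score, the standard error is of order $1/n$. About $n$ errors fall within this distance of zero, and they supply all the curvature of the criterion. But $n$ is also the length of one row. A few rows or columns can therefore supply most of the curvature, which then stays random in the limit. The score records only the signs of the errors and cannot detect this.

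We obtain four results. First, the estimation error is at most of the order of the score's standard deviation plus $1/\min\{G,H\}$, where $G$ and $H$ are the cluster counts. No estimator avoids the second term in general. Second, we classify the limit laws and show that each is attained with i.i.d. scores. Third, we give a necessary and sufficient condition for the sandwich normal limit, in every dimension. Fourth, we strengthen HL's impossibility result from uniform to pointwise consistency, within their Gaussian regime.

One consequence is that Theorem 2.1 of HL is false as stated (Example 1). Their theorem on feasible inference also assumes a bounded density given the row and column shocks. That assumption implies our condition, so the example does not contradict that theorem.

Several lines of work are close to ours. Davezies, D'Haultfœuille and Guyonvarch (2021) obtain Gaussian limits at the nondegenerate rate. Their 2025 paper and Hounyo, Lin, Song and Wang (2026) allow degeneracy for smooth estimators. Chiang and Rafi (2026) allow it for non-smooth M-estimators, but assume that the row and column projections of the criterion are stochastically differentiable. Chiang, Kato and Sasaki (2024) treat tail quantiles under bounds on the densities given the shocks. We assume no smoothness given the shocks, and we obtain necessary as well as sufficient conditions.

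Arcones (1996) showed that the Bahadur remainder of a U-quantile depends on the local variance of the empirical process. In our setting that remainder is of first order. Non-Gaussian limits for central quantiles go back to Smirnov (1949) and Knight (1998), where they come from an irregular marginal law. Poisson-driven convex programs appear for extreme quantiles in Knight (2001) and Chernozhukov (2005). We borrow the convexity method of the last three papers. Here, however, the quantile is central and the marginal law can be normal.

Section 2 gives the rate and the limit laws. Section 3 treats inference, Section 4 evaluates the worst-case size, and Section 5 concludes. Proofs are in the Appendix.

## 2 Limit Laws under Two-Way Clustering

### 2.1 Model Setting

We observe $y_{gh}=X_{gh}^\top\beta_0+e_{gh}$ for $g\le G$ and $h\le H$, with $X_{gh}\in\mathbb R^d$. The index $\tau\in(0,1)$ and $d$ are fixed. The counts $G,H$ and the data-generating process (DGP) depend on $n$, and $R:=\min\{G,H\}\to\infty$. The estimator $\hat\beta$ is any measurable minimizer of
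$$Q_n(\beta)=\frac1{GH}\sum_{g,h}\rho_\tau(y_{gh}-X_{gh}^\top\beta),\qquad \rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\}).$$

**Assumption 1 (Aldous–Hoover–Kallenberg representation).** $(X_{gh},e_{gh})=\Gamma_n(U_g,V_h,W_{gh})$, where all the $U_g,V_h,W_{gh}$ are independent and uniform on $[0,1]$.

**Assumption 2 (One-cell regularity).** (i) The law of one cell $(X,e)$ does not depend on $n$, and $P(e\le0\mid X)=\tau$. (ii) The conditional density $f(e\mid x)$ is bounded in $(e,x)$ and continuous in $e$ at $0$. (iii) $E[\|X_{gh}\|^2\mid U_g,V_h]\le C$, and $D:=E[f(0\mid X)XX^\top]$ is positive definite.

Thus only the dependence varies with $n$. Let $\Psi_{gh}=X_{gh}(\tau-\mathbf 1\{e_{gh}\le0\})$, let $\bar\Psi$ be its sample mean, and put
$$\Omega_n=\operatorname{Var}(\bar\Psi),\quad \Sigma_n=D^{-1}\Omega_nD^{-1},\quad a_n=(\operatorname{tr}\Omega_n)^{-1/2},\quad Z_n=a_n\bar\Psi,\quad T_n=a_n(\hat\beta-\beta_0).$$
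Lemma E.1 gives $c\sqrt R\le a_n\le C\sqrt{GH}$. The quantity $a_n^2$ plays the role of HL's effective sample size $r_{GH}$.

**Assumption 3 (Gaussian score).** The condition number of $\Omega_n$ is bounded, and $\Omega_n^{-1/2}\bar\Psi\Rightarrow\mathcal N(0,I_d)$.

This is what HL's conditions on the variance components are designed to deliver.

**Example 1.** Let $\tau=1/2$ and $y_{gh}=X_{gh}\beta_0+\eta_g$. The $X_{gh}$ are uniform on $[-1,1]$, the $\eta_g$ are standard normal, and all are independent. The scores are i.i.d., and at most one residual is zero. Hence Assumptions 1–3 hold, and so do Assumptions 1–5 of HL, whose Theorem 2.1 asserts normality at rate $\sqrt{GH}$.

However, no residual changes sign while $|\beta-\beta_0|<\min_g|\eta_g|$. On that interval $Q_n$ is linear with slope $-\bar\Psi\ne0$. Therefore $|\hat\beta-\beta_0|\ge\min_g|\eta_g|$, which is of exact order $1/G$. If $H/G\to\infty$, then $\sqrt{GH}\,|\hat\beta-\beta_0|\to\infty$ in probability. Theorem 3.1 shows that the asserted limit also fails when $G=H$.

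### 2.2 Asymptotic Distribution

**Theorem 2.1.** *Let Assumptions 1–2 hold.*

1. ***Rate.*** *$\|\hat\beta-\beta_0\|=O_P(a_n^{-1}+R^{-1})$. For fixed $C_0$, the same bound holds uniformly over all $\beta$ at which $Q_n$ has a subgradient of norm at most $C_0/a_n$.*
2. ***Sharpness.*** *Let $X\equiv1$, $\tau=1/2$ and $R\ge2$. There is an error array with uniform marginals and i.i.d. scores for which every estimator $\tilde\beta$ satisfies $\sup_{\beta_0}P(|\tilde\beta-\beta_0|\ge1/(2R))\ge1/32$.*

To describe the limits, write $\mu\varphi=\int\varphi\,d\mu$ and define two measures on $\mathbb R^d\times\mathbb R$:
$$\xi_n=\frac{a_n}{GH}\sum_{g,h}\delta_{(X_{gh},\,a_ne_{gh})},\qquad m(dx,dv)=f(0\mid x)\,P_X(dx)\,dv.$$
Let $k_t(x,v)=\int_0^{x^\top t}(\mathbf 1\{v\le s\}-\mathbf 1\{v\le0\})\,ds$. This function is convex in $t$, lies in $[0,|x^\top t|]$, and vanishes for $|v|>|x^\top t|$. Since $\int k_t\,dv=(x^\top t)^2/2$, we have $mk_t=q(t):=t^\top Dt/2$. Knight's (1998) identity gives
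$$a_n^2\{Q_n(\beta_0+t/a_n)-Q_n(\beta_0)\}=\xi_nk_t-t^\top Z_n.\tag{2.1}$$
The usual theory corresponds to $\xi_n\to m$.

Let $\mathfrak I$ be the class of infinitely divisible random measures $\xi$ with $E\xi\le m$. Each has the form
$$\xi=\mu_0+\sum_i\mu_i,\tag{2.2}$$
where $\mu_0$ is a fixed measure and $\{\mu_i\}$ is a Poisson process of nonzero measures with σ-finite intensity $\nu$. We call the $\mu_i$ *clusters*. Each represents one row or column whose errors concentrate near zero.

The function $K(t)=\xi k_t$ is almost surely finite and convex. Let $K^*$ be its convex conjugate. For almost every $z$, either $K^*$ is differentiable at $z$ or $K^*(z)=\infty$. In the first case, $K(t)-t^\top z$ has the unique minimizer $T(\xi,z):=\nabla K^*(z)$. In the second it is unbounded below, and we set $T(\xi,z)=\infty$. Below, measures converge vaguely and $T_n$ converges in $\mathbb R^d\cup\{\infty\}$.

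To cover non-Gaussian scores as well, we use the condition that no row or column dominates the score:
$$\max_{g}\frac{a_n}{G}\big\|E[\Psi_{gh}\mid U_g]\big\|+\max_{h}\frac{a_n}{H}\big\|E[\Psi_{gh}\mid V_h]\big\|\to_P0.\tag{2.3}$$
It holds whenever $\Gamma_n$ is fixed. Indeed, the projections are bounded, and a nonzero row projection forces $a_n=O(\sqrt G)$, and likewise for columns.

**Theorem 2.2.** *Let Assumptions 1–2 hold.*

1. ***Form of the limits.*** *Suppose $Z_n\Rightarrow Z$, where $Z$ has a Lebesgue density. Suppose that $Z$ is Gaussian or that (2.3) holds. Then every subsequence has a further subsequence along which*
$$(Z_n,\xi_n,T_n)\Rightarrow\big(Z,\xi,T(\xi,Z)\big)$$
*for some $\xi\in\mathfrak I$ independent of $Z$.*
2. ***Attainability.*** *Fix the one-cell law, any $\xi\in\mathfrak I$, and any cluster counts with $H/G\to\infty$. There are DGPs with this one-cell law and i.i.d. scores, satisfying Assumptions 1–3, for which this convergence holds along the whole sequence.*

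If $G\asymp H$, the limit $T(\xi,Z)$ is finite by Theorem 2.1.

**Remark 1.** In Example 1, keep $\eta_g$ in each cell independently with probability $\pi$, and otherwise replace it by a fresh standard normal. Equation (B.1) identifies the limits.

If $a_n/G=\sqrt{12H/G}\to c\in(0,\infty)$, then $\xi=(1-\pi)m+\pi c\sum_iP_X\otimes\delta_{v_i}$, where $\{v_i\}$ is a Poisson process of rate $\phi(0)/c$. If $H/G\to\infty$ and $\pi<1$, then $\xi=(1-\pi)m$. In that case $\hat\beta$ is asymptotically normal, but with variance $(1-\pi)^{-2}\Sigma_n$.

## 3 Sandwich-Based Inference

### 3.1 A Necessary and Sufficient Condition

For $M>0$, define
$$p_{n,M}^{\rm I}=a_nE\big[\|X_{gh}\|\mathbf 1\{|e_{gh}|\le M/a_n\}\mid U_g\big],$$
and define $p^{\rm II}_{n,M}$ by conditioning on $V_h$ instead. Our condition is that, for all $M,\varepsilon>0$,
$$E\big[p^{\rm I}_{n,M}\mathbf 1\{p^{\rm I}_{n,M}>\varepsilon G\}\big]+E\big[p^{\rm II}_{n,M}\mathbf 1\{p^{\rm II}_{n,M}>\varepsilon H\}\big]\to0.\tag{L}$$
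This has the form of the classical criterion for a weak law for nonnegative triangular arrays (Gnedenko and Kolmogorov, 1954).

Of order $GH/a_n$ errors lie within $M/a_n$ of zero. Condition (L) says that rows and columns holding a fixed fraction of that number contribute negligibly on average. HL's active hyperplane condition uses essentially the same threshold $GH/a_n$, but counts only exact ties.

**Theorem 3.1.** *Under Assumptions 1–3, the following are equivalent.*

*(a) Condition (L) holds.*

*(b) $\hat\beta-\beta_0=D^{-1}\bar\Psi+o_P(a_n^{-1})$.*

*(c) $\Sigma_n^{-1/2}(\hat\beta-\beta_0)\Rightarrow\mathcal N(0,I_d)$.*

*(d) There is a finite $C_1$ such that, for every $c\neq0$ and $\alpha\in(0,1)$,*
$$\limsup_nP\Big(|c^\top(\hat\beta-\beta_0)|>\Phi^{-1}(1-\alpha/2)\sqrt{c^\top\Sigma_nc}\Big)\le C_1\alpha.$$

*That (a) implies (b) needs only Assumptions 1–2.*

So when (L) fails, the sandwich is never merely conservative. The ratio of true to nominal size is unbounded over contrasts and levels.

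Condition (L) holds if $a_n=o(R)$, because $p^{\rm I}_{n,M},p^{\rm II}_{n,M}\le Ca_n$. No restriction on ties is then needed. It also holds if the densities of $e_{gh}$ given $(X_{gh},U_g)$ and given $(X_{gh},V_h)$ are uniformly $o(G)$ and $o(H)$ near zero. In Example 1, $p^{\rm I}_{n,M}=\tfrac12a_n\mathbf 1\{|\eta_g|\le M/a_n\}$ and $p^{\rm II}_{n,M}$ is bounded. There (L) holds if and only if $H/G\to0$.

**Remark 2 (Score inversion).** Let $\mathbb S(\beta)$ be the sample score at $\beta$, so that $-\mathbb S(\beta)$ is a subgradient of $Q_n$. Under Assumption 3, the set $\{\beta:\|\Omega_n^{-1/2}\mathbb S(\beta)\|^2\le\chi^2_{d,1-\alpha}\}$ has asymptotic coverage $1-\alpha$ whether or not (L) holds. By Theorem 2.1, its diameter is $O_P(a_n^{-1}+R^{-1})$.

**Remark 3 (Estimated variance).** HL's variance estimator $\hat D^{-2}\hat\Omega$ does not rescue the Wald test in Example 1 when $H/G\to\infty$. The fitted scores satisfy $|\sum\hat\Psi_{gh}|\le1$, and the nonzero differences $\hat\Psi_{gh}-\Psi_{gh}$ share one sign. Hence $\sum|\hat\Psi_{gh}-\Psi_{gh}|=O_P(\sqrt{GH})$, and
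$$(GH)^2\hat\Omega\le\sum_g\Big(\sum_h\hat\Psi_{gh}\Big)^2+\sum_h\Big(\sum_g\hat\Psi_{gh}\Big)^2=O_P(GH).$$
Take a bandwidth $\ell\to0$ with $G\ell\to\infty$. By Theorem 2.1, with probability tending to one,
$$\hat D\ge(2GH\ell)^{-1}\sum X_{gh}^2\mathbf 1\{|\eta_g|\le\ell/2\}\to_PD/2.$$
The standard error is thus $O_P((GH)^{-1/2})$, and coverage tends to zero.

### 3.2 Size Distortion and Impossibility

For $d=1$ the family of limits has a closed form. Write $\hat t_n=\Sigma_n^{-1/2}(\hat\beta-\beta_0)$.

**Theorem 3.2.** *Let $d=1$, fix the one-cell law, and consider all sequences satisfying Assumptions 1–3.*

1. ***All limit laws.*** *A function $F$ is the pointwise limit of $s\mapsto P(\hat t_n\le s)$ for some such sequence if and only if $F=\Phi\circ\lambda$, where $\lambda$ is nondecreasing and 1-Lipschitz with $\lambda(0)=0$.*
2. ***Worst-case size.*** *Let $X\equiv1$, $\tau=1/2$ and $\max\{G,H\}/R\to j^2<\infty$. For every $z>0$,*
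$$\limsup_nP(|\hat t_n|>z)\le2E[1-\Phi(jN)],\qquad N\sim\operatorname{Poisson}(z/j).\tag{3.1}$$
*One sequence, with i.i.d. scores and no ties, attains the bound for all $z$.*

If $\lambda$ is bounded above or below, mass escapes to infinity. The proper limits are the laws with median zero that are at least as spread out as $\mathcal N(0,1)$, in the sense of Bickel and Lehmann (1979). In particular, the asymptotic size is never below the nominal level.

One might hope to estimate the limit by a bootstrap. For means, Menzel (2021) gives a bootstrap that is consistent at each fixed DGP, although uniform consistency is impossible. HL carry the uniform impossibility over to QR, using a non-Gaussian score. For medians, even pointwise consistency is impossible.

**Proposition 3.1 (Impossibility of pointwise consistency).** *Let $G=H=n$, and let $\hat\beta$ be the lower sample median. There is an $\varepsilon>0$ with the following property. For every sequence of estimators $\hat E_n$ of its distribution function, there is a DGP not depending on $n$, with standard normal marginals, i.i.d. scores and no ties, such that*
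$$\limsup_nP\Big(\sup_s|\hat E_n(s)-P(\hat\beta-\beta_0\le s)|>\varepsilon\Big)\ge\tfrac12\exp(-1).$$

## 4 Numerical Illustration

Table 1 evaluates the right side of (3.1). The entries are asymptotic worst cases for the test that uses the true $\Sigma_n$. They are computed from the formula and are not simulated.

**Table 1.** Worst-case size of the Wald test for a median.

| $\max\{G,H\}/\min\{G,H\}$ | 1 | 3 | 10 | 100 |
|---|---|---|---|---|
| Nominal 5% | 0.241 | 0.353 | 0.539 | 0.822 |
| Nominal 1% | 0.150 | 0.254 | 0.443 | 0.773 |

In the designs that attain these values the scores are i.i.d., so the score array at $\beta_0$ has the same law as under independent sampling.

## 5 Conclusion

Two-way clustering affects QR through the score and, separately, through the concentration of errors near the true hyperplane. The second channel is described by an infinitely divisible random measure. With a Gaussian score, it disappears exactly when (L) holds. Tests based on the score at the hypothesized value are not exposed to it.

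We have kept the one-cell law fixed. Attaining every member of $\mathfrak I$ uses unbalanced arrays. At a bounded aspect ratio only a subfamily occurs, and we have computed its worst case for the median.

## Appendix

We use the following standard facts.

- **(F1)** If random convex functions $K_n$ converge pointwise in probability to $q$, the convergence is uniform on compact sets. If also $Z_n=O_P(1)$, any minimizer of $K_n(t)-t^\top Z_n$ equals $D^{-1}Z_n+o_P(1)$ (Hjort and Pollard, 1993).
- **(F2)** Random measures whose intensities are uniformly bounded on each compact set are relatively compact in distribution. Convergence $\xi_n\Rightarrow\xi$ extends jointly to the integrals of bounded, compactly supported functions whose discontinuity sets are almost surely $\xi$-null. A limit of sums of a growing number of i.i.d. random measures is infinitely divisible, and so has the form (2.2) (Kallenberg, 2017, Chapters 3–4).
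- **(F3)** For $\xi$ as in (2.2) and measurable $J\ge0$, Mecke's formula gives $E\sum_iJ(\mu_i,\xi)=\int EJ(\mu,\xi+\mu)\,\nu(d\mu)$ (Last and Penrose, 2017, Theorem 4.1).

## A Proof of Theorem 2.1

**Part 1.** Let $b_n\to\infty$ with $b_n=o(\min\{a_n,R\})$. Put $Y_{gh}=b_nk_t(X_{gh},b_ne_{gh})$, and let $\tilde K_n(t)$ be its sample mean. By dominated convergence, $EY_{gh}\to q(t)$. Since $0\le Y_{gh}\le b_n|X_{gh}^\top t|$, its conditional means given $U_g$ and given $V_h$ are at most $Cb_n$. Lemma E.1 gives
$$\operatorname{Var}\tilde K_n(t)\le Cb_n/R+Cb_n^2/(GH)\to0.$$
By (F1), $\min_{\|u\|=1}\tilde K_n(u)\to_P\lambda_{\min}(D)/2$.

As in (2.1), the criterion at scale $b_n$ is $\tilde K_n(t)-b_nt^\top\bar\Psi$, and $b_n\bar\Psi=o_P(1)$. Any subgradient $\gamma$ at a point with $\|t\|\ge1$ satisfies
$$\|\gamma\|\,\|t\|\ge\gamma^\top t\ge\tilde K_n(t)-b_nt^\top\bar\Psi\ge\|t\|\{\lambda_{\min}(D)/2-o_P(1)\},$$
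uniformly in $t$. The points in the statement have a subgradient with $\|\gamma\|\le C_0b_n/a_n\to0$. So, with probability tending to one, they all lie within $1/b_n$ of $\beta_0$. The claim follows because $b_n/\min\{a_n,R\}$ may tend to zero arbitrarily slowly.

**Part 2.** Say $G=R$. Take i.i.d. fair signs $S_{gh}$ and independent uniforms $U_g^\pm$. Let $e_{gh}=U_g^+$ if $S_{gh}=1$, and $e_{gh}=-U_g^-$ otherwise. The data are a function of the signs and of the pairs $(\beta_0+U_g^+,\beta_0-U_g^-)$. The joint densities of these pairs under $\beta_0=0$ and $\beta_0=1/G$ overlap in mass $(1-1/G)^{2G}\ge1/16$. The two error probabilities therefore sum to at least $1/16$. ∎

## B Proof of Theorem 2.2

Let $m_n=E\xi_n=f(v/a_n\mid x)P_X(dx)\,dv$. Then $m_n\le C\,P_X\otimes dv$, and $m_n\to m$ in total variation on each strip $\{|v|\le M\}$.

Put $\xi_n^{\rm I}=E[\xi_n\mid U_1,\dots,U_G]$ and $\xi_n^{\rm II}=E[\xi_n\mid V_1,\dots,V_H]$. These are independent, and each is a sum of i.i.d. random measures. For bounded $\varphi$ supported in a strip, Lemma E.1 gives
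$$E\big(\xi_n\varphi-\xi_n^{\rm I}\varphi-\xi_n^{\rm II}\varphi+m_n\varphi\big)^2\le\frac{a_n}{GH}\,m_n(\varphi^2)\to0.\tag{B.1}$$

**Step 1: The limit measure.** By (F2), pass to a subsequence along which $(Z_n,\xi_n,\xi_n^{\rm I},\xi_n^{\rm II},T_n)$ converges. By (B.1), the limits satisfy $\xi=\xi^{\rm I}+\xi^{\rm II}-m$. Here $\xi^{\rm I}$ and $\xi^{\rm II}$ are independent and of the form (2.2). So $\xi$ has the form (2.2) with $\nu=\nu^{\rm I}+\nu^{\rm II}$ and $\mu_0=\mu_0^{\rm I}+\mu_0^{\rm II}-m$, provided that $\mu_0\ge0$.

To check this, take $\varphi\ge0$ continuous with compact support. With positive probability, no term $\mu_i\varphi$ exceeds $\delta$. The sum of the smaller terms is independent of that event, and its mean vanishes as $\delta\to0$. Hence $\sum_i\mu_i\varphi$ is arbitrarily small with positive probability. Since $\xi\varphi\ge0$, we get $\mu_0\varphi\ge0$. Fatou's lemma gives $E\xi\le m$, so $\xi\in\mathfrak I$.

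**Step 2: Independence.** By Lemma E.3(ii), (2.3) holds in both cases. Apply Lemma E.2 to
$$Y=\exp(-\xi_n^{\rm I}\varphi-\xi_n^{\rm II}\varphi),\qquad Y'=\exp(i\theta^\top Z_n).$$
Write $\xi_n^{\rm I}\varphi=\sum_gA_g$, where $A_g\ge0$ depends only on $U_g$ and $GEA_g\le C$. For row $g$ we may take $u_g=\min\{A_g,1\}$. By Lemma E.3(i), we may take $w_g=\min\{2,C\|\zeta_g\|+CG^{-1/2}\}$. For any $\varepsilon>0$, the rows contribute at most
$$C(\varepsilon+G^{-1/2})+4G\,P(\|\zeta_1\|>\varepsilon)$$
to the bound. The last term vanishes by (2.3), and columns are treated in the same way. The joint Laplace–Fourier transform of $(\xi,Z)$ therefore factorizes.

**Step 3: Minimizers.** The function $k_t$ is continuous off the $m$-null set $\{v=0\}$. Multiply it by a continuous, compactly supported cutoff in $x$ that equals one on $\{\|x\|\le B\}$. This changes $\xi_nk_t$ and $\xi k_t$ by at most $CE[(X^\top t)^2\mathbf 1\{\|X\|>B\}]$ in $L^1$. By (F2), $\xi_nk_t\Rightarrow\xi k_t$, jointly over rational $t$ and with the other variables.

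Pass to an almost surely convergent representation. By convexity, (2.1) converges locally uniformly to $K(t)-t^\top Z$. Since $Z$ has a density and is independent of $K$, this limit almost surely has a unique minimizer or is unbounded below. In the first case, convexity forces $T_n$ to converge to that minimizer. In the second, $T_n\to\infty$, because a finite limit would be a minimizer. This proves Part 1.

**Step 4: Elementary measures are attainable.** We use only DGPs in which the pairs $(X_{gh},\mathbf 1\{e_{gh}\le0\})$ are i.i.d. and independent of the row and column shocks. Assumptions 2(iii) and 3 then hold. Moreover $a_n$ is a fixed multiple of $\sqrt{GH}$, so $G/a_n\to0$.

Call $\xi$ *elementary* if $\xi=(w_0+\sum_{i=1}^Nw_i)\,m$, where:

- $N$ is Poisson with finite mean $\kappa$;
- the $w_i(x,v)$, $i\ge1$, are i.i.d. nonnegative random functions, independent of $N$, bounded by a constant, and zero for $|v|>M$;
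- $w_0=1-\kappa Ew_1\ge0$.

Mark each row independently with probability $\kappa/G$. Give unmarked rows the weight $\omega_g=w_0$, and marked rows the weight $\omega_g=w_0+Gw_g$. Then $E\omega_g=1$ and $\omega_g\le CG$.

Draw the $X_{gh}$ i.i.d. Given these and the weights, draw the errors independently with density
$$f(e\mid x)\,\omega_g(x,a_ne)\ \text{ for }|e|\le M/a_n,\qquad f(e\mid x)\,c_g^\pm(x)\ \text{ for }\pm e>M/a_n.$$
Choose $c_g^\pm(x)$ so that the negative and positive half-lines have masses $\tau$ and $1-\tau$. The central interval has mass $O(G/a_n)$, so $c_g^\pm\to1$ uniformly, and the density is valid for large $n$. Each $c_g^\pm$ is affine in $\omega_g$ and equals one when $\omega_g\equiv1$. Hence $Ec_g^\pm=1$, and the one-cell law is the prescribed one.

Here $\xi_n^{\rm II}=m_n$. Also, $\xi_n^{\rm I}$ equals $(w_0+\sum_{g\text{ marked}}w_g)\,m_n$ on the strip, and $(1+o(1))\,m_n$ off it. By (B.1), $\xi_n\Rightarrow\xi$.

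**Step 5: Approximation.** The attainable laws form a weakly closed set, by a diagonal argument. So it suffices to approximate any $\xi\in\mathfrak I$ by elementary measures.

First, partition $[-l,l]^{d+1}$ into finitely many sets $A$ of diameter at most $1/l$. Replace $\mu_0$ and each cluster $\mu$ by $\sum_{A:\,m(A)>0}\{\mu(A)/m(A)\}\,m|_A$. The result lies in $\mathfrak I$ and converges almost surely to $\xi$ as $l\to\infty$.

Second, keep only the clusters whose density with respect to $m$ has maximum in $[1/B,B]$. These have finite total intensity because $E\xi\le m$. The approximation converges monotonically as $B\to\infty$.

Third, write the intensity of the resulting measure as $(1-w_*)m$, and take $M\ge l$. Add the cluster $\varepsilon^{-1}w_*\mathbf 1\{|v|\le M\}\,m$ at Poisson rate $\varepsilon$, and add $\mathbf 1\{|v|>M\}\,m$ to the fixed part. The new measure is elementary. With probability at least $\exp(-\varepsilon)$, it agrees with the previous one on the strip. Let $\varepsilon\to0$ and $M\to\infty$.

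Thus $\xi_n\Rightarrow\xi$ is attainable, and Part 1 gives the joint convergence. ∎

## C Proof of Theorem 3.1

**(a) implies (b).** Let $\varphi=k_t\mathbf 1\{\|x\|\le B\}$ and $M=B\|t\|$. Write $\xi_n^{\rm I}\varphi=\sum_gA_g$. Then $0\le A_g\le\|t\|\,p_g/G$, where $p_g$ is $p^{\rm I}_{n,M}$ evaluated at $U_g$.

The sum $\sum_gA_g\mathbf 1\{p_g\le\varepsilon G\}$ has variance at most $\varepsilon\|t\|\,m_n\varphi$. The remaining sum has vanishing mean by (L). So $\xi_n^{\rm I}\varphi\to_Pm\varphi$, and likewise for columns. Equation (B.1) and the truncation bound in Step 3 give $\xi_nk_t\to_Pq(t)$. Now apply (F1).

By Assumption 3, (b) implies (c). Also (c) implies (d) with $C_1=1$.

**(d) implies (a).** Suppose that, for some $M$ and $\varepsilon$, the expression in (L) stays away from zero along a subsequence. Pass to a further subsequence along which $a_n^2\Omega_n$ converges to a positive definite $\Omega$ and the conclusion of Theorem 2.2(1) holds. Put $\Sigma=D^{-1}\Omega D^{-1}$ and $T=T(\xi,Z)$.

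By (d), $T_n$ is tight, so $T$ is finite. By the portmanteau theorem,
$$P\big(|\theta^\top T|>z\sqrt{\theta^\top\Sigma\theta}\big)\le2C_1(1-\Phi(z))\quad\text{for all }\theta\ne0,\ z>0.$$
Taking $C_1\ge1$ and integrating gives $E\exp(\theta^\top T)\le2C_1\exp(\theta^\top\Sigma\theta/2)$.

Let $\mathcal S$ be a set of clusters with $\nu(\mathcal S)<\infty$, and let $\xi'$ be $\xi$ with those clusters removed. The event that $\xi$ has no such cluster has probability $\exp(-\nu(\mathcal S))$ and is independent of $(\xi',Z)$. Hence $T(\xi',Z)$ is finite and obeys the same exponential bound, with constant $2C_1\exp(\nu(\mathcal S))$.

Apply Lemma E.4 with $K(t)=\xi'k_t$ and $r(t)=(m-E\xi')k_t$. It gives $r\equiv0$. The sets $\{k_t>0\}$ with rational $t$ cover $\{x\ne0\}$. So the nonnegative measure
$$m-E\xi'=(m-E\xi)+\int_{\mathcal S}\mu\,\nu(d\mu)$$
vanishes on $\{x\neq0\}$. Since $\nu$ is σ-finite, $\xi=m$ on $\{x\ne0\}$ almost surely.

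Now let $\varphi=\|x\|\mathbf 1\{|v|\le M\}$. Truncating in $x$ as in Step 3 gives $\xi_n\varphi\to_Pm\varphi$. These variables are nonnegative and their means converge to $m\varphi$, so they converge in $L^1$. Conditioning on the row shocks gives $\sum_gA_g\to m\varphi$ in $L^1$, where now $A_g=p_g/G$.

Thus $(E\exp(-A_1))^G\to\exp(-m\varphi)$. Since $EA_1=O(1/G)$, this yields $G\,E[1-\exp(-A_1)]\to m\varphi$. Subtracting this from $G\,EA_1\to m\varphi$ gives
$$G\,E[A_1-1+\exp(-A_1)]\to0.$$
The function $a-1+\exp(-a)$ is nonnegative, and it is at least $c_\varepsilon a$ for $a>\varepsilon$, with $c_\varepsilon>0$. So the row term in (L) tends to zero. The same holds for the column term, which is a contradiction. ∎

## D Proof of Theorem 3.2

Here $\hat t_n=DT_n$ and $Z\sim\mathcal N(0,1)$. Work along a subsequence from Theorem 2.2(1). For fixed $s$, $K$ is almost surely differentiable at $s/D$, because $\{v=xs/D\}$ is $m$-null. Put $L(s)=K'(s/D)$.

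In the representation of Step 3, convexity gives $\hat t_n<s$ eventually if $Z<L(s)$, and $\hat t_n>s$ eventually if $Z>L(s)$. Therefore
$$P(\hat t_n\le s)\to F(s):=E\Phi(L(s)).\tag{D.1}$$
For $s\ge0$, almost surely $L(s)=\xi\ell_s$, where $\ell_s=|x|\mathbf 1\{0<Dv/x\le s\}$. Note that $m\ell_s=s$. We treat $s\ge0$. Negative $s$ is handled in the same way through $-L(-s)$.

**Part 1.** Let $0\le s<s'$. On $[0,\infty)$, $\Phi$ is concave and $\phi$ is decreasing. Adding a cluster can only increase $L(s)$. So (F3) and $E\xi\le m$ give
$$F(s')-F(s)\le E\big[\phi(L(s))\,\xi(\ell_{s'}-\ell_s)\big]\le(s'-s)\,E\phi(L(s)).$$
The function $\phi\circ\Phi^{-1}$ is concave, so $E\phi(L(s))\le\phi(\Phi^{-1}(F(s)))$. Thus $F$ is Lipschitz, $F(0)=1/2$ and $F<1$. The function $\lambda=\Phi^{-1}\circ F$ is then locally Lipschitz, with $0\le\lambda'\le1$ almost everywhere.

Conversely, given $\lambda$, take the nonrandom measure $\xi=\lambda'(Dv/x)\mathbf 1\{x\ne0\}\,m$. It belongs to $\mathfrak I$ and has $L=\lambda$. Apply Theorem 2.2(2).

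**Part 2.** Now $a_n\le2\sqrt{GH}$, so $a_n/G$ and $a_n/H$ are at most $2j+o(1)$. The summands of $\xi_n^{\rm I}\ell_z$ are
$$A_g=\frac{a_n}{G}P\{0<e_{gh}\le z/(Da_n)\mid U_g\}.$$
They are uniformly bounded, and so are the column summands. By (B.1), $\xi_n\ell_z$ is bounded in $L^2$. Hence $EL(z)=z$.

Moreover, with $\zeta_g$ as in Lemma E.3,
$$A_g\le\frac{a_n}{G}P(e_{gh}>0\mid U_g)=\frac{a_n}{2G}+\zeta_g.$$
By Lemma E.3(ii), $GP(A_1>j+\varepsilon)\to0$ for every $\varepsilon>0$, and likewise for columns. The Lévy measure of the limit of $\sum_gA_g$ is the vague limit of $GP(A_1\in\cdot)$ on $(0,\infty)$ (Gnedenko and Kolmogorov, 1954). So $L(z)$ has the law at time one of a subordinator $\tilde L$, whose drift $b\ge0$ and Lévy measure $\Pi$ on $(0,j]$ satisfy $b+\int y\,\Pi(dy)=z$.

Let $\tilde N$ be an independent Poisson process of rate $z/j$. Put $Y_u=\tilde L_u+j\tilde N_{1-u}$ and $\psi=1-\Phi$. Then
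$$\frac{d}{du}E\psi(Y_u)=E\Big[b\psi'(Y_u)+\int\{\psi(Y_u+y)-\psi(Y_u)\}\Pi(dy)-\frac zj\{\psi(Y_u+j)-\psi(Y_u)\}\Big].$$
This is nonpositive, because $\psi$ is convex on $[0,\infty)$ and so its difference quotients increase. Hence $1-F(z)\le E\psi(jN)$. Adding the left tail gives (3.1).

For attainment, say $G\le H$, and let $F_e$ be the distribution function of $e$. Take i.i.d. fair signs $S_{gh}$ and independent uniforms $W'_{gh}$. Set
$$w_{gh}=U_g+G^{-2}W'_{gh}\ (\operatorname{mod}1),\qquad e_{gh}=F_e^{-1}\big((1+S_{gh}w_{gh})/2\big).$$
The scores are i.i.d., there are no ties, and $a_n=2\sqrt{GH}$. Let $\delta_n=2F_e(z/(Da_n))-1\sim z/\sqrt{GH}$. With probability tending to one, $A_g=\sqrt{H/G}\,\mathbf 1\{U_g\le\delta_n\}$ for all $g$. Since $G\delta_n\to z/j$ and $\xi_n^{\rm II}=m_n$, the variable $L(z)$ has the law of $jN$. The left tail is symmetric. ∎

## E Technical Lemmas

**Lemma E.1 (Projection).** *Let $Y_{gh}=Y(U_g,V_h,W_{gh})$ be square integrable, with sample mean $\bar Y$. Write $Y_{gh}=EY_{gh}+Y_g^{\rm I}+Y_h^{\rm II}+Y^\circ_{gh}$, where $Y_g^{\rm I}$ and $Y_h^{\rm II}$ are the centered conditional means given $U_g$ and $V_h$. The variances of the three random terms sum to $\operatorname{Var}Y_{gh}$. Their sample means are uncorrelated, with variances $\operatorname{Var}(Y^{\rm I}_g)/G$, $\operatorname{Var}(Y^{\rm II}_h)/H$ and $\operatorname{Var}(Y^\circ_{gh})/(GH)$.*

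*Proof.* This is Hoeffding's decomposition. We have $E[Y^\circ_{gh}\mid U_g]=E[Y^\circ_{gh}\mid V_h]=0$. Conditioning on the shared shock, if there is one, shows that distinct terms are uncorrelated. ∎

**Lemma E.2 (Covariance bound).** *Write $U_{G+h}=V_h$. Let $Y$ and $Y'$ be bounded complex functions of the shocks, with $Y$ depending only on $U_1,\dots,U_{G+H}$. A superscript $(k)$ means that $U_k$ is replaced by an independent copy $U_k'$. Suppose that*
$$|Y-Y^{(k)}|\le u_k(U_k)+u_k(U_k'),\qquad E\big[|Y'-Y'^{(k)}|\mid U_k\big]\le w_k(U_k).$$
*Then $|E[YY']-EY\,EY'|\le\sum_kE[(u_k+Eu_k)w_k]$.*

*Proof.* Let $d_k=E[Y-Y^{(k)}\mid U_1,\dots,U_k]$, and define $d_k'$ from $Y'$ in the same way. These are the Doob martingale differences, so $E[YY']-EY\,EY'=\sum_kE[d_kd_k']$. Finally, $|d_k|\le u_k(U_k)+Eu_k$ and $E[|d_k'|\mid U_k]\le w_k(U_k)$. ∎

**Lemma E.3 (Influence of one row).** *Let Assumptions 1–2 hold, and put $\zeta_g=a_nE[\Psi_{gh}\mid U_g]/G$.*

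*(i) We have $GE\|\zeta_g\|^2\le1$. Also $Z_n-Z_n^{(g)}=\zeta_g-\zeta_g^{(g)}+r_g$, with $E[\|r_g\|\mid U_g]\le CG^{-1/2}$. The analogous statements hold for columns.*

*(ii) If $Z_n$ has a Gaussian limit $Z$, then (2.3) holds.*

*Proof.* (i) The first claim follows from Lemma E.1 and the definition of $a_n$. Row $g$ contributes $a_n(GH)^{-1}\sum_h\Psi_{gh}$ to $Z_n$. Given $U_g$, these terms are i.i.d. with bounded second moment. So the contribution differs from $\zeta_g$ by at most $Ca_n/(G\sqrt H)\le CG^{-1/2}$ in conditional $L^1$.

(ii) Suppose that (2.3) fails, say for rows. Then, for some $\varepsilon>0$, $GP(\|\zeta_1\|>\varepsilon)\to\kappa\in(0,\varepsilon^{-2}]$ along a subsequence. By (i), the conditional laws of $\zeta_1$ given $\|\zeta_1\|>\varepsilon$ are tight. Along a further subsequence, $J_n=\sum_g\zeta_g\mathbf 1\{\|\zeta_g\|>\varepsilon\}$ therefore converges to a compound Poisson vector $J$ with nonzero Lévy measure.

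Apply Lemma E.2 to $\exp(i\theta_1^\top J_n)$ and $\exp(i\theta_2^\top(Z_n-J_n))$, with
$$u_g=2\cdot\mathbf 1\{\|\zeta_g\|>\varepsilon\},\qquad w_g=C\|\zeta_g\|\mathbf 1\{\|\zeta_g\|\le\varepsilon\}+CG^{-1/2},$$
and with $u_k=0$ for columns. The bound is $O(G^{-1/2})$. So $Z$ is the sum of $J$ and an independent vector.

By Cramér's theorem, independent summands of a normal vector are normal. But $J$ has an atom at zero and is not identically zero, which is a contradiction. ∎

**Lemma E.4 (Gaussian tails exclude any loss of curvature).** *Let $Z\sim\mathcal N(0,\Omega)$ with $\Omega$ positive definite, and put $\Sigma=D^{-1}\Omega D^{-1}$. Let $K\ge0$ be a finite random convex function, independent of $Z$, with $K(0)=0$. Suppose that $EK=q-r$, where $r\ge0$ is convex. Suppose also that $K(t)-t^\top Z$ almost surely has a minimizer $T$, and that*
$$E\exp(\theta^\top T)\le C_2\exp(\theta^\top\Sigma\theta/2)\quad\text{for all }\theta.$$
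*Then $r\equiv0$.*

*Proof.* Almost surely, $K^*$ is finite almost everywhere, and hence everywhere. Write $T(z)=\nabla K^*(z)$, which exists for almost every $z$. Since $K\ge0$ and $K(0)=0$, we have $0\le K^*(z)\le z^\top T(z)$.

For $u\in\mathbb R^d$, let $\Lambda(u)=EK^*(Z+u)$. The likelihood ratio of $Z+u$ to $Z$ has all moments, and so does $T$. Hence $\Lambda$ is finite and $u\mapsto ET(Z+u)$ is continuous. This map is a subgradient of the convex function $\Lambda$. So $\Lambda$ is continuously differentiable, with $\nabla\Lambda(u)=ET(Z+u)$.

Put $\Delta(u)=\Lambda(u)-u^\top D^{-1}u/2$. Choosing $t=D^{-1}u$ in the supremum that defines $K^*(Z+u)$ gives
$$\Delta(u)\ge r(D^{-1}u).\tag{E.1}$$

For an upper bound, a Gaussian shift and Jensen's inequality give
$$\log E\exp(\theta^\top T)=\log E\exp\{\theta^\top T(Z+u)-u^\top\Omega^{-1}Z-\tfrac12u^\top\Omega^{-1}u\}\ge\theta^\top\nabla\Lambda(u)-\tfrac12u^\top\Omega^{-1}u.$$
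Take $\theta=Bu$ with $B=D\Omega^{-1}$. Then $\theta^\top\Sigma\theta=\theta^\top D^{-1}u=u^\top\Omega^{-1}u$, and the hypothesis yields
$$(Bu)^\top\nabla\Delta(u)\le\log C_2\quad\text{for all }u.$$
Integrating along the flow $\dot u=Bu$ gives $\Delta(u)\le\Delta(\exp(-sB)u)+s\log C_2$ for $s\ge0$.

The matrix $B$ is similar to a positive definite matrix. So $\|\exp(-sB)u\|\le1$ for some $s\le C\log(2+\|u\|)$. It follows that $\Delta(u)\le C\log(2+\|u\|)$.

By (E.1), $r$ grows at most logarithmically. A nonnegative convex function with $r(0)=0$ and $r(t)>0$ grows at least linearly along the ray through $t$. Hence $r\equiv0$. ∎

## F Proof of Proposition 3.1

**Step 1: A family of fixed DGPs.** Let $I_k=(2^{-k},2^{1-k}]$ for $k\ge1$, and let $\sigma\in\{0,1\}^{\mathbb N}$. If $U_g\in I_k$, draw the variables $w_{gh}$ of row $g$ independently and uniformly from

- all of $I_k$, when $\sigma_k=1$;
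- the half of $I_k$ that contains $U_g$, when $\sigma_k=0$.

Each $w_{gh}$ is then uniform on $(0,1]$. With i.i.d. fair signs $S_{gh}$, set $\beta_0=0$ and $e_{gh}=S_{gh}\Phi^{-1}((1+w_{gh})/2)$. The marginals are standard normal, the scores are i.i.d., and there are no ties.

**Step 2: The law of the median depends on $\sigma_k$.** Take $n=2^k$ and $s_n=\Phi^{-1}(1/2+3/(4n))$. Let $\hat F$ be the empirical distribution function. Then $\hat\beta\le s_n$ if and only if
$$Z_n=2n\{1/2-\hat F(0)\}\le2n\{\hat F(s_n)-\hat F(0)\}.$$
The probability of this event depends on $\sigma$ only through $\sigma_k$.

Let $N_1,N_2,N_3$ count the $U_g$ in $(0,1/n]$ and in the lower and upper halves of $I_k$. They are independent of $Z_n$. They converge to independent Poisson variables $N_1^\infty,N_2^\infty,N_3^\infty$ with means $1,\frac12,\frac12$. By Lemma E.1, the right side of the display is $N_1+N_2+o_P(1)$ if $\sigma_k=0$, and $N_1+(N_2+N_3)/2+o_P(1)$ if $\sigma_k=1$. The two probabilities therefore converge to
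$$\pi_0=E\Phi(N_1^\infty+N_2^\infty),\qquad\pi_1=E\Phi\big(N_1^\infty+(N_2^\infty+N_3^\infty)/2\big).$$
Strict concavity of $\Phi$ on $[0,\infty)$ gives $\pi_1>\pi_0$. Put $\varepsilon=(\pi_1-\pi_0)/3$.

**Step 3: Some fixed $\sigma$ defeats the estimator.** We use the randomization device familiar from Devroye (1983). Draw the $\sigma_k$ as independent fair bits. With probability $(1-1/n)^n$, no $U_g$ with $g\le n$ lies in $I_k$. On that event, flipping $\sigma_k$ leaves the sample unchanged. For large $k$, however, it moves $P_\sigma(\hat\beta\le s_n)$ by more than $2\varepsilon$. Hence
$$E_\sigma P_\sigma\big(|\hat E_n(s_n)-P_\sigma(\hat\beta\le s_n)|>\varepsilon\big)\ge\tfrac12(1-1/n)^n.$$
By the reverse Fatou lemma, for some $\sigma$ the upper limit of the inner probability along $n=2^k$ is at least $\tfrac12\exp(-1)$. ∎

## References

Arcones, M. A. (1996). The Bahadur–Kiefer representation for U-quantiles. *Annals of Statistics* 24, 1400–1422.

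Bickel, P. J. and E. L. Lehmann (1979). Descriptive statistics for nonparametric models IV. Spread. In *Contributions to Statistics*. Reidel.

Chernozhukov, V. (2005). Extremal quantile regression. *Annals of Statistics* 33, 806–839.

Chiang, H. D., R. Kato, and Y. Sasaki (2024). Extremal quantiles under two-way clustering. arXiv:2402.19268.

Chiang, H. D. and A. Rafi (2026). Maximum score and non-smooth M-estimators with multiway dependence. arXiv:2604.10232.

Davezies, L., X. D'Haultfœuille, and Y. Guyonvarch (2021). Empirical process results for exchangeable arrays. *Annals of Statistics* 49, 845–862.

Davezies, L., X. D'Haultfœuille, and Y. Guyonvarch (2025). Analytic inference with two-way clustering. arXiv:2506.20749.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 62, 475–483.

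Gnedenko, B. V. and A. N. Kolmogorov (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Hounyo, U. and J. Lin (2026). A two-way cluster-robust variance estimator for quantile regression. arXiv:2602.16376, version of July 2026.

Hounyo, U., J. Lin, X. Song, and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Knight, K. (2001). Limiting distributions of linear programming estimators. *Extremes* 4, 87–103.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

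Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89, 2143–2188.

Smirnov, N. V. (1949). Limit distributions for the terms of a variational series. *Trudy Matematicheskogo Instituta imeni V. A. Steklova* 25.
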